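# Noise-Adaptive Pursuit and the Price of a Fixed Convex Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how well a single convex loss can serve a pursuit problem whose noise is unknown. The noise may follow any log-concave law and contain an unknown fraction of arbitrary outliers. First, we find the minimax error for every such law, with $n$ observations and $d$ unknowns. Second, we give one explicit, tuning-free loss that attains all these errors at the cost of a factor $\log(n/d)$ in sample size. Third, we prove that every convex loss pays a factor of order at least $\log(n/d)/\log\log(n/d)$. The proof compares the loss with the whole scale of $k$-support norms. Finally, a sequence of convex programs removes the logarithm when $d\ge\log n$, so the logarithm is the price of fixing the loss in advance.

**Keywords:** $k$-support norm, convex loss, outliers, adaptive estimation, rank regression.

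## 1 Introduction

Given a dictionary $B\in\mathbb R^{n\times d}$ and an observation $y=Bw^*+e$, pursuit estimates $w^*$ by solving

$$\min_w\ L(y-Bw), \tag{1}$$

where $L:\mathbb R^n\to\mathbb R$ is a convex loss. Problem (1), possibly with a regularizer, is the basic step of regression and sparse coding.

Lai et al. [13] studied its matrix form, with the squared loss and the $k$-support norm [1] as the regularizer. They ended by asking what happens when the $k$-support norm is used as the loss, and how that loss relates to outliers and Gaussian noise. Since this norm interpolates between $\ell_1$ and $\ell_2$, the underlying question is whether *one convex loss can be right for many kinds of noise*. We answer it over the class of all convex losses. Table 1 compares the usual candidates.

**Table 1.** Five losses, for fixed $d$. Errors are given up to constants.

| | $\ell_2$ | $\ell_1$ | $\ell_\infty$ | $k$-Support, $k\ge2$ | $L_\star$ in (2) |
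|---|---|---|---|---|---|
| **One gross outlier** | Fails | Tolerated | Fails | Fails (Sect. 4.1) | Tolerated |
| **Error, uniform noise** | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1}$ | Not studied | $n^{-1}\log n$ |

Robust losses, such as Huber's [10], tolerate many outliers and have guarantees of order $\sqrt{d/n}$ [7]. That order is far from optimal when the noise density has a sharp edge. The $\ell_\infty$ loss exploits such edges [17], but one outlier destroys it.

Adaptive methods learn the loss from the data. The classical theory [2] and the optimal convex $M$-estimator of Feng et al. [8] are asymptotic, with fixed $d$ and root-$n$ rates. For a scalar location parameter and symmetric noise, Kao et al. [12] and Compton and Valiant [6] also adapt to faster rates, up to polylogarithmic factors. These are the closest results that we know. They do not bound what a fixed loss can achieve.

Rank losses, introduced by Jaeckel [11], are weighted sums of the sorted residuals $r_1^\downarrow\ge\dots\ge r_n^\downarrow$. We propose the following member of this family:

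$$L_\star(r)=\sum_{i=1}^n\frac{r_i^\downarrow-r_{n+1-i}^\downarrow}{\sqrt{i+d}}. \tag{2}$$

It gives equal strength to every dyadic range of ranks beyond $d$, in the spirit of Gastwirth's efficiency-robust rank tests [9].

This work makes three contributions:

1) We characterize the minimax error for every log-concave noise law with outliers. The loss $L_\star$ matches, up to a constant, an oracle that knows the law and has $n/\log(n/d)$ observations.

2) We show that this factor is optimal up to $\log\log(n/d)$ among all convex losses. No symmetry, separability, smoothness or homogeneity is assumed.

3) We give a halving procedure that attains the oracle error up to a constant whenever $d\ge\log n$, without knowing the noise.

## 2 Noise-Adaptive Pursuit and Optimization

### 2.1 Problem Definition and Main Results

The rows $b_i$ of $B$ are i.i.d. and centered, with identity covariance, and $\mathbb E\exp(\langle b_i,u\rangle^2/K^2)\le2$ for all unit vectors $u$. We write $\|\cdot\|$ for the Euclidean or operator norm. Positive constants $c,C$ depend only on $K$ unless stated otherwise.

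Let $f$ be a log-concave density on $\mathbb R$, not necessarily symmetric. An **$(f,\varepsilon)$-noise** is a random vector $e$, independent of $B$, that differs in at most $\varepsilon n$ coordinates from a vector $e^0$ of i.i.d. samples of $f$. Throughout, $\varepsilon\le c_0$ and $d/n\le c_0$ for a small constant $c_0$.

Let $F$ be the distribution function of $f$, and put $g(s)=f(F^{-1}(s))$. Define a truncated information and a rate by

$$I(t)=\int_t^{1-t}\frac{g(s)^2}{\min(s,1-s)^2}\,ds,\qquad \rho(\eta)=\rho_{f,\varepsilon}(\eta)=\sqrt{\frac{\eta}{I(\varepsilon+\eta)}}. \tag{3}$$

A loss *has error at most $h$* if (1) has a minimizer and all its minimizers lie within distance $h$ of $w^*$.

**Theorem 1 (known noise).** *For each $f$ and $\varepsilon$, some convex loss has error at most $C\rho(d/n)$ with probability at least $1-\exp(-3d)$, under every $(f,\varepsilon)$-noise. Conversely, every estimator has error at least $c\rho(d/n)$ with probability at least $1/2$, for some $w^*$ and some $(f,\varepsilon)$-noise.*

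**Theorem 2 (one loss for all noise).** *For every $f$, $\varepsilon$ and $(f,\varepsilon)$-noise, with probability at least $1-\exp(-3d)$, the loss $L_\star$ has error at most*

$$C\rho\Big(\frac{d\log(n/d)}{n}\Big).$$

**Theorem 3 (price of a fixed loss).** *Let $B$ be standard Gaussian, let $L:\mathbb R^n\to\mathbb R$ be convex and nonconstant, and let $1\le\kappa\le c_0n/d$. Suppose that for every $f$, $\varepsilon$ and $(f,\varepsilon)$-noise, with probability at least $0.9$, some minimizer of (1) lies within $C_0\rho(\kappa d/n)$ of $w^*$. Then*

$$\kappa\ge c\,\frac{\log(n/d)}{\log\log(n/d)},$$

*where $c>0$ depends only on $C_0$.*

**Theorem 4 (adaptation without the logarithm).** *Let $R_0\ge\|w^*\|$. For every $f$, $\varepsilon$ and $(f,\varepsilon)$-noise, with probability at least $1-\exp(-3d)$, the output of Algorithm 1 below satisfies*

$$\|w_T-w^*\|\le C\rho\Big(\frac{d+\log(n/d)}{n}\Big)+2^{-T}R_0 .$$

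Since $f$ is log-concave, $g$ is concave [4]. Hence

$$g(s)\ge\min\Big\{\frac{s}{s'},\frac{1-s}{1-s'}\Big\}\,g(s')\qquad(0<s,s'<1). \tag{4}$$

For $t\le1/4$, this gives $g\ge g(t)/2$ on $[t,2t]$ and $g\le2g(t)$ on $(0,t]$, and likewise at the other end. Integrating, we obtain for $0<t'\le t\le1/4$

$$\frac{g(t)^2+g(1-t)^2}{t}\le CI(t),\qquad I(t')\le C\frac{t}{t'}I(t). \tag{5}$$

In particular, multiplying $\eta$ by a constant changes $\rho(\eta)$ by at most a constant factor.

The theorems are deduced below from five lemmas, which are proved in the supplementary material.

### 2.2 Rank Losses

For scores $a_1\ge\dots\ge a_n$, let

$$L_a(r)=\sum_i a_ir_i^\downarrow=\max_{\pi}\sum_i a_{\pi(i)}r_i,$$

where $\pi$ ranges over permutations. This is the support function of a permutahedron. It is therefore convex, and its proximity operator costs $O(n\log n)$ by sorting and isotonic regression [3].

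For $m$ a power of two, the *upper block* of size $m$ consists of the ranks $m,\dots,2m-1$. The *lower block* is its image under $i\mapsto n+1-i$. For $2/n\le t\le1/64$, let $\mathcal I(t)$ be the set of blocks $\ell$ whose size $m_\ell$ satisfies $t\le s_\ell:=m_\ell/n\le1/32$.

Put $\alpha_\ell=g(1-s_\ell)/\sqrt{s_\ell}$ for an upper block and $\alpha_\ell=g(s_\ell)/\sqrt{s_\ell}$ for a lower block. Splitting the integral in (3) dyadically and using (4) gives

$$cI(t)\le\|\alpha\|^2=\sum_{\ell\in\mathcal I(t)}\alpha_\ell^2\le CI(t). \tag{6}$$

We say that $a$ *has slopes* $\beta=(\beta_\ell)\ge0$ if consecutive scores inside each block $\ell$ differ by at least $\beta_\ell m_\ell^{-3/2}$.

Given $\beta$, let $a^\beta$ be the score vector with exactly these differences, all other consecutive differences zero, and $a^\beta_{\lceil n/2\rceil}=0$. Then $a^\beta=\sum_\ell\beta_\ell a^{(\ell)}$, where $a^{(\ell)}$ is supported on $2m_\ell$ ranks and has entries of size at most $m_\ell^{-1/2}$. Thus $|\langle a^{(\ell)},a^{(\ell')}\rangle|\le2\sqrt{m_\ell/m_{\ell'}}$ for $m_\ell\le m_{\ell'}$. These Gram entries have bounded row sums, so

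$$\|a^\beta\|\le C\|\beta\|. \tag{7}$$

**Justification.** The first lemma holds for every noise vector. It shows that closely spaced noise values make the loss grow.

**Lemma 1.** *Fix $e\in\mathbb R^n$, $h>0$, $\tau\ge1$, and scores $a$ with slopes $\beta$ on $\mathcal I(t)$. Let $\Delta_\ell$ be the difference between the largest and smallest values of $e^\downarrow$ on block $\ell$. With probability at least $1-2\exp(-\tau^2)$, every $v\in\mathbb R^d$ satisfies*

$$L_a(e-Bv)-L_a(e)\ge\|v\|\Big(c\,\mathbf 1_{\|v\|\ge h}\sum_\ell\beta_\ell\sqrt{m_\ell}\,\min\{1,h/\Delta_\ell\}-C\|a\|(\sqrt d+\tau)\Big).$$

The second lemma applies this to log-concave noise.

**Lemma 2.** *For every $A\ge1$ there are $C_1,C_2$, depending only on $A$ and $K$, with the following property. Let $D\ge d$, $\kappa\ge1$ and $t=C_1(\varepsilon+\kappa D/n)\le1/64$. Let $a\ne0$ have slopes $\beta$ on $\mathcal I(t)$ with*

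$$\langle\beta,\alpha\rangle\ge\|a\|\,\|\alpha\|/\sqrt\kappa. \tag{8}$$

*Then, under every $(f,\varepsilon)$-noise, with probability at least $1-\exp(-4D)$,*

$$L_a(e-Bv)-L_a(e)\ge A\sqrt D\,\|a\|\,\|v\|\quad\text{whenever }\|v\|\ge C_2\rho(\kappa D/n).$$

On this event, $L_a$ has error at most $C_2\rho(\kappa D/n)$.

*Proof of the upper bound in Theorem 1.* Take $a=a^\alpha$. By (7), condition (8) holds with a constant $\kappa$. Apply Lemma 2 with $D=d$. ■

*Proof of Theorem 2.* The scores of $L_\star$ are

$$a_i=(i+d)^{-1/2}-(n+1-i+d)^{-1/2},$$

so $\|a\|^2\le2\log(1+n/d)$. In a block of size $m\ge d$, consecutive scores differ by at least $\frac12(3m)^{-3/2}$, so we may take $\beta_\ell=1/11$. Since $\sum_\ell\alpha_\ell\ge\|\alpha\|$, condition (8) holds for every $f$ with $\kappa=C\log(n/d)$. Apply Lemma 2 with $D=d$. ■

### 2.3 Halving Procedure to Remove the Logarithm

Let $\mathcal F$ consist of the vectors $\beta$, indexed by $\mathcal I(t)$ for some $t\in[2d/n,1/64]$, with these properties:

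- All entries are integer powers of two.
- Neighboring blocks on the same side have entries with ratio $1/2$, $1$ or $2$.
- The largest upper block has entry $1$, and the largest lower block has an entry in $[2^{-6},2^6]$.

There are $O(\log(n/d))$ blocks, so $|\mathcal F|\le(n/d)^C$. Write $G_\beta(w)=L_{a^\beta}(y-Bw)/\|a^\beta\|$.

**Algorithm 1.** Halving procedure

> **Input:** $B,y,R_0,T$. **Initialize:** $w_0=0$.
>
> **For** $j=0,\dots,T-1$:
>
> 1. Let $R_j=2^{-j}R_0$ and $U_j=\{w:\|w-w_j\|\le R_j\}$.
> 2. For each $\beta\in\mathcal F$, compute $\mu_\beta=\min_{w\in U_j}G_\beta(w)$.
> 3. Let $w_{j+1}$ minimize $\max_{\beta\in\mathcal F}\,(G_\beta(w)-\mu_\beta)$ over $U_j$.
>
> **Output:** $w_T$.

Each round solves polynomially many convex programs. No parameter of the noise is used.

*Proof of Theorem 4.* Put $D=d+\log(n/d)$. Apply Lemma 1 with $\tau=C\sqrt D$ and take a union bound over $\mathcal F$. For a constant $A_0\ge1$, with probability at least $1-\exp(-4D)$,

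$$G_\beta(w)-G_\beta(w^*)\ge-A_0\sqrt D\,\|w-w^*\|\quad\text{for all }w\text{ and }\beta\in\mathcal F. \tag{9}$$

By (4), neighboring values of $\alpha_\ell$ have ratio in $[1/2,2]$, and the values on the two largest blocks have ratio in $[2^{-6},2^6]$. Rounding $\alpha$ down to powers of two and rescaling therefore gives a member $\beta^*$ of $\mathcal F$. By (7), it satisfies (8) with a constant $\kappa$. Lemma 2 with $A=4A_0$ now gives $h\le C\rho(D/n)$ such that, with probability at least $1-\exp(-4D)$,

$$G_{\beta^*}(w)-G_{\beta^*}(w^*)\ge4A_0\sqrt D\,\|w-w^*\|\quad\text{if }\|w-w^*\|\ge h. \tag{10}$$

Suppose that $w^*\in U_j$. By (9), the objective of step 3 is at most $2A_0\sqrt D R_j$ at $w^*$. Since $\mu_{\beta^*}\le G_{\beta^*}(w^*)$, we get

$$G_{\beta^*}(w_{j+1})-G_{\beta^*}(w^*)\le2A_0\sqrt D R_j.$$

Then (10) gives $\|w_{j+1}-w^*\|\le\max\{h,R_j/2\}$.

Thus $w^*\in U_j$ up to and including the first $j$ with $R_j<2h$. From then on, the iterates move by at most $2R_j$ in total. Hence $\|w_T-w^*\|\le6h+2^{-T}R_0$. ■

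## 3 Limits of Pursuit

### 3.1 Arbitrary Estimators

Let $H$ denote differential entropy, and let $Z$ be an independent standard normal variable.

**Lemma 3.** *Let $\eta=d/n$ and $h=\rho(\eta)$. There is a density $q\ge(1-\varepsilon/10)f$ such that, for $X\sim q$ and all $\sigma\ge0$,*

$$H(X+\sigma Z)-H(X)\le C\eta\,(\sigma/h+\sigma^2/h^2).$$

*Proof of the lower bound in Theorem 1.* Draw $w^*\sim N(0,(h^2/d)\mathrm{Id})$, and draw the noise i.i.d. from $q$. Given $B$, the signal $\langle b_i,w^*\rangle$ is normal with variance $\sigma_i^2=h^2\|b_i\|^2/d$, and $\mathbb E\sigma_i^2=h^2$. The $y_i$ are independent given $(w^*,B)$. The mutual information between $w^*$ and $(B,y)$ is therefore at most

$$\sum_i\mathbb E_B\big[H(X+\sigma_iZ)-H(X)\big]\le Cd.$$

Every ball of radius $ch$ has prior mass at most $(2c)^d$. By Fano's inequality, any estimator satisfies

$$\mathbb P(\|\hat w-w^*\|\le ch)\le\frac{Cd+\log2}{d\log(1/(2c))}\le\frac14$$

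when $c$ is small.

The noise can be generated by replacing each entry of $e^0$ independently with probability $\varepsilon/10$. More than $\varepsilon n$ entries are replaced with probability at most $1/10$. On that event, use $e^0$ instead. The result is an $(f,\varepsilon)$-noise under which the average success probability is below $1/2$. ■

### 3.2 Fixed Convex Losses

The $k$-support norm $\|\cdot\|_k^{sp}$ has as its unit ball the convex hull of the $k$-sparse unit vectors. Its dual norm is $\|\phi\|_{(k)}=\max_{|S|=k}\|\phi_S\|$, where $\phi_S$ agrees with $\phi$ on $S$ and is zero elsewhere [1].

For a finite convex function $G$, the directional derivative $G'(z;\cdot)$ is the support function of $\partial G(z)$. The next lemma lets outliers replace a loss by such a derivative.

**Lemma 4.** *Let $G:\mathbb R^n\to\mathbb R$ be convex and $z\in\mathbb R^n$. Suppose that, for each $\sigma$ in a sequence decreasing to zero, the function $v\mapsto G(z+\sigma(e-Bv))$ has a minimizer of norm at most $h$ with probability at least $p$. Then the same holds for $v\mapsto G'(z;e-Bv)$.*

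We test the loss on flat densities with exponential tails:

$$f_s(x)=\frac{\exp(-(|x|-1)_+/s)}{2(1+s)},\qquad0<s\le1.$$

For $e$ with i.i.d. entries from $f_s$, put $\xi^{(s)}_i=\operatorname{sign}(e_i)\mathbf 1_{|e_i|>1}$. This vector is symmetric and has at most $sn$ nonzero entries on average. Splitting its support into sets of size at most $k$ gives

$$\mathbb E\|\xi^{(k/n)}\|_k^{sp}\le2\sqrt k. \tag{11}$$

**Lemma 5.** *Let $B$ be standard Gaussian, and let $e$ be independent of $B$ with i.i.d. entries from $f_s$. Let $N$ be the support function of a nonempty compact convex set $\mathcal A$, and let $h,\mu>0$. Suppose that with probability at least $0.8$, the function $v\mapsto N(e-Bv)$ has a minimizer of norm at most $h$ and*

$$\max\Big\{\operatorname{dist}(0,\mathcal A),\ \min_vN(e-Bv)/\|e\|\Big\}\ge\mu. \tag{12}$$

*Then $\mathbb EN(\xi^{(s)})\ge c\,\mu s\sqrt d/h$.*

*Proof of Theorem 3.* Constants in this proof may depend on $C_0$. We may assume that $n/d$ is large and that $\kappa\le\log(n/d)$.

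**Step 1: reduction to faces.** Some point $z_0$ on a coordinate axis has $\mathcal A:=\partial L(z_0)\ne\{0\}$. Otherwise every point on the axes would minimize $L$, and convexity would make $L$ constant. Put

$$N=L'(z_0;\cdot),\qquad N_z=N'(z;\cdot),\qquad\Lambda_k=\max_{\phi\in\mathcal A}\|\phi\|_{(k)}>0 .$$

Then $N\le\Lambda_k\|\cdot\|_k^{sp}$, and $N$ is $\Lambda_n$-Lipschitz. The function $N_z\le N$ is the support function of the face $\mathcal A_z$ of $\mathcal A$ on which $\langle\cdot,z\rangle$ is largest.

Let $\kappa d\le k\le\min\{sn,c_0n-1\}$, let $z$ be $k$-sparse, and let $e$ have i.i.d. entries from $f_s$. The vector $z_0+\sigma(z+\sigma'e)$ is an admissible noise, with density $f_s$ rescaled by $\sigma\sigma'$ and with $\varepsilon=(k+1)/n$. The rate $\rho$ scales by the same factor $\sigma\sigma'$.

For $f_s$ and $u\le1/2$ we have $g(u)=\min\{u/s,1/(2+2s)\}$. Since $\varepsilon+\kappa d/n\le\min\{3s,1/4\}$, (5) gives $I(\varepsilon+\kappa d/n)\ge c/s$.

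Apply Lemma 4 as $\sigma\to0$, and again as $\sigma'\to0$. With probability at least $0.9$, the function $v\mapsto N_z(e-Bv)$ has a minimizer of norm at most

$$h_s=C\sqrt{\kappa sd/n}.$$

Whenever Lemma 5 applies to $N_z$ with this $h_s$ and a value $\mu$, it yields

$$\mathbb EN_z(\xi^{(s)})\ge c\,\mu\sqrt{sn/\kappa}. \tag{13}$$

Put $k_0=\lceil\kappa d\rceil$. Let $j$ be the largest integer with $k_1:=2^jk_0\le c_0n-1$. Then $j\ge c\log(n/d)$ and $k_1\ge cn$.

**Step 2: $\Lambda_k$ must grow at every scale.** Let $k_0\le k\le k_1$. Choose $\phi^*\in\mathcal A$ and a set $S$ of size $k$ with $\|\phi^*_S\|=\Lambda_k$, and take $z=\phi_S^*$. By Cauchy–Schwarz,

$$\mathcal A_z=\{\phi\in\mathcal A:\phi_S=z\}.$$

Thus (13) holds with $\mu=\Lambda_k$. Every $\phi\in\mathcal A_z$ also satisfies $\|\phi-z\|_{(k)}^2\le\Lambda_{2k}^2-\Lambda_k^2$. Take $s=k/n$. Since $\mathbb E\langle z,\xi^{(s)}\rangle=0$, (11) gives

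$$c\Lambda_k\sqrt{k/\kappa}\le\mathbb EN_z(\xi^{(s)})\le2\sqrt k\,\sqrt{\Lambda_{2k}^2-\Lambda_k^2}.$$

Therefore $\Lambda_{2k}^2\ge(1+c/\kappa)\Lambda_k^2$, and

$$\Lambda_n^2\ge(1+c/\kappa)^j\Lambda_{k_0}^2. \tag{14}$$

**Step 3: the total growth is small.** Use the face from Step 2 with $k=k_1$, but now take $s=1$. Since $\Lambda_n\le\sqrt{\lceil n/k_1\rceil}\,\Lambda_{k_1}$, (13) gives

$$\mathbb EN(\xi^{(1)})\ge c\Lambda_n\sqrt{n/\kappa}.$$

Next let $s=k_0/n$, let $e$ have i.i.d. entries from $f_s$, and let $\zeta$ be a vector of independent uniform signs. The entries of $\xi^{(1)}$ are independent, symmetric and bounded by one, and $\mathbb E|e_1|\ge1/2$. Two applications of Jensen's inequality give

$$\mathbb EN(e)\ge\tfrac12\mathbb EN(\zeta)\ge\tfrac12\mathbb EN(\xi^{(1)}).$$

A log-concave law on the line has Poincaré constant at most twelve times its variance [5]. By tensorization, $\operatorname{Var}N(e)\le C\Lambda_n^2$. So with probability at least $0.95$,

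$$N(e)\ge c\Lambda_n\sqrt{n/\kappa},\qquad\|e\|\le C\sqrt n,\qquad\|B\|\le C\sqrt n .$$

Combine this with Step 1 for $z=0$. Since $\kappa^2d/n$ is small, with probability at least $0.85$ we have $\|e\|\le C\sqrt n$ and

$$\min_vN(e-Bv)\ge N(e)-\Lambda_n\|B\|h_s\ge c\Lambda_n\sqrt{n/\kappa}.$$

Hence (13) holds for $N_0=N$ with $\mu=c\Lambda_n/\sqrt\kappa$. Together with (11), this gives

$$c\Lambda_n\sqrt{k_0}/\kappa\le\mathbb EN(\xi^{(s)})\le2\sqrt{k_0}\,\Lambda_{k_0}.$$

Thus $\Lambda_n\le C\kappa\Lambda_{k_0}$. By (14), $(1+c/\kappa)^j\le C\kappa^2$. It follows that $\kappa\log(C\kappa)\ge c\log(n/d)$, which proves the theorem. ■

## 4 Applications

### 4.1 The $k$-Support Loss

The outlier part of the question in [13] has a negative answer.

**Corollary 1.** *Let $L=\|\cdot\|_k^{sp}$ with $2\le k\le n$, and let $B$ be standard Gaussian. Let $e=e^0+Mz$ with $z=(1,0,\dots,0)$. For every $h$, the probability that (1) has a minimizer within $h$ of $w^*$ tends to zero as $M\to\infty$.*

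*Proof.* For $k\ge2$, the conditions $\|\phi\|_{(k)}\le1$ and $\phi_1=1$ force $\phi=z$. So $L'(z;e^0-Bv)=e_1^0-\langle b_1,v\rangle$, which almost surely has no minimizer. If the probability did not tend to zero, Lemma 4 with $\sigma=1/M$ would contradict this. ■

### 4.2 Explicit Rates

Table 2 evaluates (3) for several laws of unit scale.

**Table 2.** Minimax errors up to constants, with $\eta=d/n$. Theorem 2 replaces $\eta$ by $\eta\log(1/\eta)$.

| Noise law | $I(t)$ | $\rho(\eta)$ |
|---|---|---|
| Gaussian, Laplace | $1$ | $\sqrt\eta$ |
| Triangular | $\log(1/t)$ | $\sqrt{\eta/\log(1/(\varepsilon+\eta))}$ |
| Semicircle | $t^{-1/3}$ | $\eta^{2/3}+\varepsilon^{1/6}\sqrt\eta$ |
| Uniform, exponential | $1/t$ | $\eta+\sqrt{\varepsilon\eta}$ |

## 5 Conclusions and Future Work

One fixed convex loss handles every log-concave noise with outliers at a logarithmic cost in sample size, and no fixed convex loss does essentially better. For $d\ge\log n$, a sequence of convex programs avoids that cost.

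Three questions remain open. Theorems 2 and 3 differ by a factor $\log\log(n/d)$. The term $\log(n/d)$ in Theorem 4 may be unnecessary for small $d$. Finally, our outliers are independent of the dictionary, and outliers chosen after seeing $B$ need a separate analysis.

# Supplementary Material

We use standard concentration inequalities [16]. The uniform bound in Lemma 1 follows Mendelson's small-ball method [14].

### Proof of Lemma 1

The rows of $B$ are i.i.d., so we may assume $e_1\ge\dots\ge e_n$. For a unit vector $u$, the variable $\langle b_1-b_2,u\rangle$ is symmetric, with variance two and bounded fourth moment. The Paley–Zygmund inequality gives $\theta\in(0,1]$, depending only on $K$, with

$$\mathbb P(\langle b_1-b_2,u\rangle\ge2\theta)\ge\theta.$$

Consider a block with size $m$, spread $\Delta$ and slope $\beta$. Split it into $M\le1+\Delta/(\theta h)$ runs of consecutive indices, on each of which $e$ varies by at most $\theta h$. In a run of length $q$, match each of the first $\lfloor q/2\rfloor$ indices to the index $\lfloor q/2\rfloor$ places later. Give a matched pair $i<j$ the weight $p_{ij}=a_i-a_j$.

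Since $\lfloor q/2\rfloor^2\ge(q^2-2q)/4$, Cauchy–Schwarz shows that the total weight in the block is at least

$$\beta m^{-3/2}\Big(\frac{m^2}{4M}-\frac m2\Big)\ge\frac\theta8\beta\sqrt m\min\{1,h/\Delta\}-\frac{\beta}{2\sqrt m}.$$

Also $m\ge2$, so summing over all pairs in the block gives $\|a\|^2\ge m^{-1}\sum_{i<j}(a_i-a_j)^2\ge\beta^2/16$. The block sizes are dyadic and all matched pairs are disjoint. Hence

$$\sum p_{ij}\ge\frac\theta8\sum_\ell\beta_\ell\sqrt{m_\ell}\min\{1,h/\Delta_\ell\}-C\|a\|,\qquad\sum p_{ij}^2\le2\|a\|^2. \tag{15}$$

Let $r=e-Bv$. Swap the scores of a matched pair whenever $r_j>r_i$. This gives

$$L_a(r)\ge L_a(e)-\langle B^Ta,v\rangle+\sum p_{ij}(r_j-r_i)_+. \tag{16}$$

The vector $B^Ta$ is sub-Gaussian with constant $C\|a\|$. Thus $\|B^Ta\|\le C\|a\|(\sqrt d+\tau)$ with probability at least $1-\exp(-\tau^2)$. This settles the case $\|v\|<h$.

For $\|v\|\ge h$, put $u=v/\|v\|$ and $\psi(x)=\min\{(x-\theta)_+,\theta\}$. Then

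$$(r_j-r_i)_+\ge\|v\|\,\psi(\langle b_i-b_j,u\rangle).$$

The sum $V(u)=\sum p_{ij}\psi(\langle b_i-b_j,u\rangle)$ has independent terms and mean at least $\theta^2\sum p_{ij}$. Symmetrization and contraction give

$$\mathbb E\sup_{\|u\|=1}(\mathbb EV(u)-V(u))\le C\sqrt d\,\Big(\sum p_{ij}^2\Big)^{1/2}.$$

By the bounded differences inequality, with probability at least $1-\exp(-\tau^2)$,

$$\inf_{\|u\|=1}V(u)\ge\theta^2\sum p_{ij}-C\|a\|(\sqrt d+\tau).$$

Substituting this and (15) into (16) proves the lemma. ■

### Proof of Lemma 2

Take $C_1\ge4$. Consider an upper block of size $m=sn$, so that $\varepsilon n\le m/4$. By Chernoff's bound, with probability at least $1-2\exp(-cm)$, fewer than $3m/4$ entries of $e^0$ exceed $F^{-1}(1-s/2)$ and at least $9m/4$ exceed $F^{-1}(1-3s)$. The values of $e^\downarrow$ on the block then lie between these two quantiles. By (4),

$$\Delta_\ell\le\int_{s/2}^{3s}\frac{du}{g(1-u)}\le C\frac{\sqrt{s_\ell}}{\alpha_\ell}.$$

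Lower blocks are treated in the same way. Since $m\ge C_1D$, the total failure probability is at most $\exp(-5D)$ when $C_1$ is large.

Let $h=M\sqrt{\kappa D/n}/\|\alpha\|$ for a large constant $M$, and then take $C_1\ge M^2$. This ensures $h\alpha_\ell\le\sqrt{s_\ell}$ on every block. By (8),

$$\sum_\ell\beta_\ell\sqrt{m_\ell}\min\{1,h/\Delta_\ell\}\ge c\sqrt n\,h\,\langle\beta,\alpha\rangle\ge cM\sqrt D\,\|a\|,$$

where $c$ does not depend on $M$ or $C_1$.

Condition on $e$ and apply Lemma 1 with $\tau=3\sqrt D$. If $M$ is large in terms of $A$ and $K$, the required growth holds for all $\|v\|\ge h$. Finally, (5) and (6) give $h\le C_2\rho(\kappa D/n)$. ■

### Proof of Lemma 3

For an integrable function $p\ge0$, let $\mathcal J(p)=\int(p')^2/p$ be its Fisher information, taken to be infinite if $p$ is not absolutely continuous. This functional is homogeneous and subadditive. If $\gamma_\sigma$ is the density of $\sigma Z$, then

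$$\mathcal J(p*\gamma_\sigma)\le\min\Big\{\mathcal J(p),\ \sigma^{-2}\int p\Big\}.$$

For a bounded density $q$ with finite variance, de Bruijn's identity [15] reads

$$H(X+\sigma Z)-H(X)=\int_0^\sigma\tau\,\mathcal J(q*\gamma_\tau)\,d\tau. \tag{17}$$

For $t\le1/8$, let $\chi$ equal zero outside $[t,1-t]$, equal one on $[2t,1-2t]$, and be linear in between. Put $p_t=f\cdot\chi(F)^2$. We have $f'/f=g'(F)$ almost everywhere on the support, and concavity gives $|g'(s)|\le g(s)/\min(s,1-s)$. Thus

$$\mathcal J(p_t)=\int_0^1(g'\chi+2g\chi')^2\,ds\le CI(t),\qquad\int(f-p_t)\le4t. \tag{18}$$

**Case 1: $\varepsilon<\eta$.** Take $q=f$. By (18),

$$\mathcal J(f*\gamma_\tau)\le CI(t)+4t/\tau^2.$$

Choose $t=\eta\min\{1,\tau/h\}$. By (5), $I(t)\le C(\eta/t)\,\eta/h^2$. The integrand in (17) is therefore at most $C\eta(1/h+\tau/h^2)$, which gives the claim.

**Case 2: $\varepsilon\ge\eta$.** We add exponential tails, as in Huber's least favorable density [10]. Put $t=\varepsilon/480$, $x_-=F^{-1}(2t)$ and $\delta=2t/g(2t)$. Define

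$$p_-(x)=6g(2t)\exp(-|x-x_-|/\delta).$$

We claim that $f\le p_-$ to the left of $x_-$. Let $x=x_--u$ with $f(x)>0$, and write $f(x)=g(2t)\exp(-v)$. If $u\le\delta$, then (4) gives $f(x)\le2g(2t)\le p_-(x)$. If $u>\delta$, log-concavity gives

$$2t\ge\int_x^{x_-}f\ge g(2t)\,u\int_0^1\exp(-vr)\,dr.$$

This forces $v>0$. The last integral is then at least $1/(1+v)$, so $v\ge u/\delta-1$. Again $f(x)\le p_-(x)$.

The function $p_-$ has mass $24t$, and $\mathcal J(p_-)=24t/\delta^2\le CI(t)$ by (5). Define $p_+$ in the same way at the right end. Then $p_t+p_-+p_+\ge f$, and this sum has mass between $1$ and $1+48t$. Its normalization $q$ satisfies

$$q\ge(1-\varepsilon/10)f,\qquad\mathcal J(q)\le CI(t)\le C\eta/h^2 .$$

Now apply (17). ■

### Proof of Lemma 4

With probability at least $p$, the stated event occurs for infinitely many $\sigma$ in the sequence. Fix such an outcome, and pass to a subsequence along which the minimizers converge to a point $v$ with $\|v\|\le h$. The convex functions $r\mapsto(G(z+\sigma r)-G(z))/\sigma$ converge pointwise, and hence locally uniformly, to $G'(z;r)$. So $v$ minimizes the limit problem. ■

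### Proof of Lemma 5

Let $\mathcal E$ be the event in the statement. On $\mathcal E$, let $\hat v$ be the minimizer of least norm. Replacing $B$ by $BO$, with $O$ orthogonal, preserves both $\mathcal E$ and the law of $B$, and rotates $\hat v$. Hence $\mathbb E[\hat v_d^2\mathbf 1_{\mathcal E}]\le h^2/d$. With $\delta=4h/\sqrt d$, we get

$$\mathbb P(\mathcal E,\ |\hat v_d|>\delta)\le1/16.$$

Write $B=[B',b]$, where $b$ is the last column, and put $\mathcal A'=\{\phi\in\mathcal A:B'^T\phi=0\}$. The minimax theorem gives

$$\tilde N(r):=\inf_{v'}N(r-B'v')=\sup_{\phi\in\mathcal A'}\langle\phi,r\rangle .$$

In particular, $\mathcal A'$ is nonempty on $\mathcal E$. Whenever it is nonempty, put $\psi(x)=\tilde N(e-xb)$ and

$$Q=\psi(2\delta)+\psi(-2\delta)-2\psi(0)\ge0 .$$

Otherwise put $Q=0$. We bound $\mathbb EQ$ from both sides.

**Lower bound.** Let $\phi_0$ be the least-norm maximizer of $\langle\phi,e\rangle$ over $\mathcal A'$. It depends only on $(e,B')$. We have $\phi_0\in\mathcal A$ and $\langle\phi_0,e\rangle\ge\inf_vN(e-Bv)$, so (12) gives $\|\phi_0\|\ge\mu$ on $\mathcal E$.

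The function $R(x)=\psi(x)-\psi(0)+x\langle\phi_0,b\rangle$ is nonnegative, and $Q=R(2\delta)+R(-2\delta)$. On $\mathcal E$, the convex function $\psi$ is minimized at $\hat v_d$. If $|\hat v_d|\le\delta$, then $\psi(\pm2\delta)\ge\psi(\pm\delta)$, and so

$$R(\pm2\delta)\ge R(\pm\delta)\pm\delta\langle\phi_0,b\rangle.$$

Thus $Q\ge\delta|\langle\phi_0,b\rangle|$.

Given $(e,B')$, the event $|\langle\phi_0,b\rangle|<\|\phi_0\|/10$ has probability at most $0.08$. So $Q\ge\delta\mu/10$ with probability at least $0.8-1/16-0.08>1/2$, and

$$\mathbb EQ\ge\delta\mu/20. \tag{19}$$

**Upper bound.** Fix $B'$ with $\mathcal A'$ nonempty, and let $\tilde N_\tau(r)=\mathbb E_b\tilde N(r+\sqrt\tau\,b)$. For $\tau>0$ this function is smooth, with bounded Hessian and with gradient in $\mathcal A$. Since $-f_s'(e_i)/f_s(e_i)=\xi_i^{(s)}/s$, the heat equation and integration by parts give

$$\frac{d}{d\tau}\mathbb E\tilde N_\tau(e)=\frac12\sum_i\mathbb E\,\partial_i^2\tilde N_\tau(e)=\frac1{2s}\mathbb E\langle\nabla\tilde N_\tau(e),\xi^{(s)}\rangle\le\frac1{2s}\mathbb EN(\xi^{(s)}).$$

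Integrating over $0<\tau\le4\delta^2$ yields

$$\mathbb E[Q\mid B']\le\frac{4\delta^2}{s}\,\mathbb EN(\xi^{(s)}).$$

This also holds when $\mathcal A'$ is empty, because $\mathbb EN(\xi^{(s)})\ge N(0)=0$. Comparing with (19), we obtain

$$\mathbb EN(\xi^{(s)})\ge\frac{\mu s}{80\delta}=\frac{\mu s\sqrt d}{320h}.\qquad\blacksquare$$
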